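\documentclass{article}

\usepackage{amsmath, amsthm, amsfonts}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=(\alph*)}

\title{A Tullock Law for Large Resource Allocation Tournaments with Nearly Equal Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how budgets translate into titles in a large round-robin tournament. Each of $n$ players divides a budget among all-pay matches, earns one unit per point, and competes for a title prize that is at least $n^2$ and at most polynomial in $n$. Let $\eps=\sqrt{\log n/(3n)}$. Budgets per match are $1+o(\eps)$, except for at most $n^{o(1)}$ rich players, and the largest is $1+(a+o(1))\eps$. If $a<1$, then in every Nash equilibrium the log-odds of winning the title are asymptotically those of a Tullock contest in the budgets, with exponent $\sqrt{3n\log n}$. If $a>1$, then in every Nash equilibrium a rich player wins with probability tending to one. This threshold is half of what is needed against opponents who spread their efforts uniformly. The results hold both for continuous allocations and on a fine grid. Existence of an equilibrium is guaranteed on the grid.
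\end{abstract}

\section{Introduction}

How much more likely is a team to win its league when it has slightly more resources than its rivals? Models of sports competition usually settle this by assumption (Szymanski, 2003). The standard choice is the rule of Tullock (1980), under which a team with budget $\beta_i$ wins with probability
\[
\frac{\beta_i^{\,r}}{\sum_j\beta_j^{\,r}},
\]
and the exponent $r$ is a free parameter. A season, however, consists of many matches, and each team decides how to divide its resources among them. The relation between budgets and titles should be a consequence of these decisions.

Nathaniel and Hassin (2026) introduced a game in which this question can be asked. Players divide their resources in advance among the matches of a round-robin tournament, and a match goes to the player who spends more on it. For equal budgets, they show that Blotto strategies, which have uniform marginals, are equilibria when players maximize points. When players maximize the chance of finishing first, they solve the three-player game and compute approximate equilibria for four and five players. They close by proposing a version with unequal budgets, a large title prize and a small prize per match.

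We analyze that version for large $n$. The title prize lies between $n^2$ and a fixed power of $n$. Budgets per match are $\beta_i=1+a_i\eps$, where $\eps=\sqrt{\log n/(3n)}$. The $a_i$ tend to zero, except for at most $n^{o(1)}$ rich players, for whom they are nonnegative and bounded. Let $a$ be the limit of the largest $a_i$. The following statements hold in every Nash equilibrium, whether or not it is symmetric.

First, if $a<1$, the probabilities $P_i$ of winning the title satisfy
\[
\log\frac{P_i}{P_j}=(1+o(1))\,r\log\frac{\beta_i}{\beta_j}+o(1),
\qquad r=\sqrt{3n\log n}.
\]
Thus the Tullock form and its exponent are both consequences of equilibrium play. Second, $a=1$ is a sharp threshold. The probability that a rich player wins tends to zero below it and to one above it. Third, below the threshold we find the expected score and the riskiness of every best response. Richer players take less risk, and they give up fewer points in pursuit of the title.

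One mechanism lies behind all three statements. An ordinary player needs a great deal of luck to finish first, and therefore likes matches whose outcome is uncertain. This makes intermediate efforts expensive. A rich player needs less luck, and collects a premium by conceding some matches and securing others. The premium turns out to equal the direct benefit of the extra budget. The main difficulty is to exclude equilibria in which this effect feeds on itself, with a slight favorite far ahead only because its rivals gamble in order to catch up.

We now turn to earlier work. The Tullock rule has axiomatic foundations (Skaperdas, 1996), and it has been derived from innovation races (Baye and Hoppe, 2003) and from particular distributions of performance shocks (Jia, 2008; Fu and Lu, 2012). Jia et al.\ (2013) give a survey. It is also known that competition among many rivals is governed by the upper tail of the shocks (Gabaix et al., 2016; Ryvkin and Drugov, 2020), and the last step of our proof uses this idea. In these papers the noise is exogenous. Here its variance, its price and its correlation across players are determined in equilibrium. Fan et al.\ (2026) and Kuang and Lu (2026) reduce two-player contests with many noisy battles to contests in total effort.

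Risk taking in tournaments is studied by Hvide (2002) and by Gaba et al.\ (2004), who show that a contestant for a scarce prize benefits from high variance and from low correlation with the others. Olszewski and Siegel (2016) approximate all equilibria of contests with many players and many prizes, in which each player chooses a single bid.

The probabilistic study of the winner of a round-robin tournament goes back to Huber (1963). He showed that when matches are fair coin tosses the top score exceeds the average by about $\sqrt{n\log n/2}$, and he studied when a single stronger player finishes first. Chetrite et al.\ (2017) and Malinovsky and Moon (2022) extend this line of work. They assume independent matches with given probabilities. Our threshold theorem is a counterpart for players who choose these probabilities strategically.

Section 2 describes the game, and Section 3 develops the estimates for scores. Section 4 finds the price of risk, Section 5 proves the threshold theorem, and Section 6 proves the Tullock law. Section 7 lists the questions that remain. Technical proofs are in the appendix.

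\section{Model}

There are $n$ players, and each has $m=n-1$ matches. An \emph{allocation} of Player $i$ is a vector $x\in[0,\infty)^m$ with sum $m\beta_i$. We treat two versions together. In the \emph{continuous game} all such vectors are allowed. In the \emph{grid game}, coordinates and total budgets are multiples of a step of size at most $1/n$. The grid game is finite, so it has a Nash equilibrium.

The players choose their allocations independently, possibly at random. Each player's coordinates are then assigned to the opponents by an independent uniform permutation, which we call the player's \emph{arrangement}. Spending $t$ against $t'$ earns $\varphi(t,t')$ points, where $\varphi$ is $1$, $\frac12$ or $0$ according as $t>t'$, $t=t'$ or $t<t'$.

Let $S_i$ be the total score of Player $i$. The players with the highest score share the title equally, and $W_i$ denotes the share of Player $i$. The payoff is
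\[
S_i+L\,W_i ,
\]
and $P_i=\E W_i$ is the equilibrium probability of winning the title. Raising a coordinate never hurts, so we may use deviations that leave resources unspent. Put
\[
\eps=\sqrt{\frac{\log n}{3n}},\qquad w=n\eps,\qquad r=\sqrt{3n\log n},\qquad \beta_i=1+a_i\eps .
\]
Then $r=3w$ and $\beta_i^{\,r}=n^{a_i+o(1)}$. We consider a sequence of games with $n\to\infty$, and assume the following throughout.

\begin{itemize}
\item \textbf{Prize}: $n^2\le L\le n^K$ for some constant $K$.
\item \textbf{Budgets}: Every player is \emph{ordinary} or \emph{rich}. The maximum of $|a_i|$ over ordinary players tends to $0$. There are at most $n^{o(1)}$ rich players, possibly none, and they have $a_i\ge0$. Finally, $\max_i a_i\to a<\infty$.
\end{itemize}

We fix an arbitrary Nash equilibrium of each game. A \emph{best response} is a pure allocation that is optimal against the equilibrium strategies of the others. Since the equilibria are arbitrary and we may pass to subsequences, our limits are uniform over equilibria, players and best responses.

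The letters $c,C$ denote positive constants, which may change from line to line and may depend on fixed parameters such as $\eta$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$, and an event is negligible if its probability is.

\section{Scores: expectation and risk}

This section describes an allocation by its expected score and its risk. The \emph{level} of a score $S$ is $Z=(S-m/2)/w$. We write $Z_i$ for the equilibrium levels, $M=\max_jZ_j$ and $M_i=\max_{j\ne i}Z_j$.

We identify an allocation with the distribution of a random coordinate, and a number with a point mass. For distributions $x,y$, let $\bar x$ be the mean of $x$ and let $p(x,y)=\iint\varphi\,dx\,dy$. Let $X=(X_1,\dots,X_n)$ be the realized allocations, and let $\pi$ be the law of the allocation of a uniformly chosen player. Put $F_X=\frac1n\sum_jX_j$ and $F=\E F_X$. The distribution function of $F$ is written $F(t)$.

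The first lemma is proved in the appendix. It applies to a player's score unconditionally, with $y_j=\E X_j$, and also conditionally on $X$, with $y_j=X_j$.

\begin{lemma}\label{lem:score}
Let a uniform permutation match the coordinates of $x$ with independent draws from distributions $y_1,\dots,y_m$, whose average is $y$. Let $S$ be the score, $Z$ its level, and $\tau^2=6\Var(S)/n$. The following hold uniformly.
\begin{enumerate}
\item $\E S=m\,p(x,y)$, and with $Y\sim y$,
\[
\frac{\Var S}{m}=\int\Var\varphi(t,Y)\,dx(t)-\frac1m\sum_j\bigl(p(x,y_j)-p(x,y)\bigr)^2+O(1/m).
\]
In particular, $\tau^2\le\frac32+o(1)$.
\item $\E\, n^{\theta(Z-\E Z)}=n^{\theta^2\tau^2/4+o(1)}$ for bounded $\theta$.
\item For fixed $\eta>0$, for $\alpha$ in a compact subset of $(0,\infty)$, and for large $n$,
\[
\Pr(Z-\E Z\ge\tau\sqrt\alpha+\eta)\le n^{-\alpha}\le\Pr(Z-\E Z\ge\tau\sqrt\alpha-\eta),
\]
and $\Pr(|Z-\E Z|\ge\eta)\le n^{-\eta^2/2}$. If $\tau\ge c$ and $e$ is bounded, then $\Pr(Z-\E Z\ge e)=n^{-e_+^2/\tau^2+o(1)}$.
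\end{enumerate}
\end{lemma}

Let $u(t)=\min(t/2,1)$ be the uniform distribution function on $[0,2]$. Define the \emph{surplus} of a distribution $\mu$, and its surplus given $X$, by
\[
s(\mu)=\frac{p(\mu,F)-\bar\mu/2}{\eps},\qquad
s_X(\mu)=\frac{p(\mu,F_X)-\bar\mu/2}{\eps}.
\]
The next proof is a quantitative form of the usual argument for General Lotto games (Bell and Cover, 1980; Hart, 2008).

\begin{lemma}\label{lem:uniform}
We have $\sup_t|F(t)-u(t)|\to0$. The surplus is bounded above on distributions with mean $1+O(\eps)$, and it is bounded in absolute value on best responses.
\end{lemma}

\begin{proof}
Suppose that a player changes allocation while the others play as before. Every other score changes by at most $1$. So the player's share of the title cannot fall if the player's own score rises by at least $2$. If the change raises the expected level by at least a constant $g$, Lemma~\ref{lem:score}(c) shows that the share falls with probability at most $2n^{-g^2/18}$. For large $g$ the change is therefore profitable. Hence every best response comes within $O(w)$ of the player's largest expected score.

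Let $F^*$ be the least concave majorant of $F$ on $[0,\infty)$. Choose points $t_1,t_2$ and probabilities $p_1,p_2$ with mean $1$ and $\sum_k p_kF(t_k)\ge F^*(1)-\eps$. Every player can afford to bid just above $t_k$, by at most $1/n$, in $\lfloor(1-C\eps)mp_k\rfloor$ matches, for $k=1,2$. The expected score is then at least $mF^*(1)-O(w)$. The average equilibrium score is $m/2$, so $F^*(1)\le\frac12+O(\eps)$.

Take a supporting line of $F^*$ at $1$. Thus $F(t)\le A+Bt$, with $A,B\ge0$ and $A+B=F^*(1)$. Then
\[
1+o(\eps)=\bar F=\int_0^\infty(1-F(t))\,dt\ge\frac{(1-A)^2}{2B},
\]
which gives $A+B\ge\frac12+\frac12A^2-O(\eps)$. It follows that $A+B=\frac12+O(\eps)$ and $A\to0$. So best responses score at least $m/2-O(w)$ in expectation, and $p(\mu,F)\le A+B\bar\mu$ gives the upper bound on $s$. Finally, $F\le u+o(1)$ and $\int_0^2(u-F)\le\bar F-1=o(1)$. By monotonicity, $F\to u$ uniformly.
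\end{proof}

\begin{definition}
A distribution $\mu$ on the allowed effort levels is \emph{admissible} if $\bar\mu=1+O(\eps)$ and $s(\mu)=O(1)$. Its \emph{risk} and its \emph{individual risk} are
\[
v(\mu)=6\int u(1-u)\,d\mu,\qquad \sigma^2(\mu)=v(\mu)-\|\hat\mu\|^2 ,
\]
where $\hat\mu\in L^2(\pi)$ is the function $\hat\mu(y)=\sqrt6\,\bigl(p(\mu,y)-\frac12\bigr)$. We write $\sigma(\mu)$ for the square root of the positive part of $\sigma^2(\mu)$.
\end{definition}

Estimates for admissible distributions are uniform once the two implied constants are fixed. Best responses and $F$ are admissible, and every admissible $\mu$ has $\int u\,d\mu=\frac12+o(1)$. If Player $i$ uses an admissible allocation $x$, the expected level is $s(x)+a_i/2+o(1)$. The maps $s$, $v$ and $\mu\mapsto\hat\mu$ are affine. Hence
\begin{equation}\label{eq:F}
\int s\,d\pi=s(F)=o(1),\qquad \int v\,d\pi=v(F)=1+o(1),\qquad \|\hat F\|=o(1),
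\end{equation}
and for $0\le h\le1$,
\begin{equation}\label{eq:mix}
\sigma^2\bigl((1-h)x+hy\bigr)=(1-h)\sigma^2(x)+h\sigma^2(y)+h(1-h)\|\hat x-\hat y\|^2 .
\end{equation}

The term $\|\hat\mu\|^2$ measures how strongly the success of $\mu$ depends on the kind of opponent it meets. The following bound on this term is what allows us to locate the threshold exactly.

\begin{lemma}\label{lem:half}
Every admissible $\mu$ satisfies $\|\hat\mu\|^2\le\frac12v(\mu)+o(1)$. Equivalently, $\sigma^2(\mu)\ge\|\hat\mu\|^2-o(1)$.
\end{lemma}

\begin{proof}
Along a subsequence, the law of $u$ under $\mu$ converges to a law $\nu$ on $[0,1]$ with mean $\frac12$. Let $N$ be its distribution function, and put $v=6\int z(1-z)\,d\nu$. For every best response $y$,
\[
p(\mu,y)-\tfrac12=\int\Bigl(p(\mu,t)-\tfrac12+v\bigl(u(t)-\tfrac12\bigr)\Bigr)\,dy(t)+o(1).
\]
Jensen's inequality and Lemma~\ref{lem:uniform} give $\|\hat\mu\|^2\le6J+o(1)$, where
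\[
J=\int_0^1\bigl(N(z)-\tfrac12-v(z-\tfrac12)\bigr)^2dz=\int_0^1\bigl(N(z)-\tfrac12\bigr)^2dz-\frac{v^2}{12}.
\]
We must show that $J\le v/12$. The first expression for $J$ is convex in $\nu$, and $v$ is affine. So it suffices to treat laws with mean $\frac12$ on at most two points.

For the point mass, $J=\frac1{16}$ and $v/12=\frac18$. For two points $(1-g)/2$ and $(1+g')/2$ with $g,g'\in(0,1]$, put $b=gg'$. Then $v=\frac32(1-b)$ and $g+g'\le1+b$, so
\[
\int_0^1\bigl(N-\tfrac12\bigr)^2=\frac14-\frac{b}{2(g+g')}\le\frac{1-b}{4(1+b)}\le\frac{(1-b)(5-3b)}{16}=\frac{v+v^2}{12}. \qedhere
\]
\end{proof}

Mixed strategies create a shock that is common to all players. It is described by
\[
G(t)=\frac1w\sum_j\bigl(p(t,X_j)-\E\, p(t,X_j)\bigr),\qquad s_X(\mu)=s(\mu)+\int G\,d\mu .
\]
The next three lemmas control this shock, the adjustment of an allocation to a different budget, and the dependence among scores. Their proofs are in the appendix.

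\begin{lemma}\label{lem:regular}
Fix $\eta>0$. The admissible distributions can be divided into a bounded number of \emph{cells}, and there is a set of \emph{regular} profiles $X$, of probability $1-O(n^{-K-1})$, such that the following hold for regular $X$.
\begin{enumerate}
\item $\|G\|_\infty\le C$. Given $X$, an admissible allocation $x$ of Player $i$ has expected level $s_X(x)+a_i/2+o(1)$, and $\tau^2=\sigma^2(x)+o(1)$.
\item On each cell, $s_X$, $v$ and $\sigma$ vary by at most $\eta$.
\item If the expected number of ordinary players with an allocation in a cell is $N$, the actual number differs from $N$ by at most $N/2+\log^2n$.
\end{enumerate}
In addition, $\Pr(\|G\|_\infty>\eta)\le n^{-c}$. If $k$ is a large constant, the part of $G$ contributed by a given set of at most $2n/k$ players has norm at most $\eta/4$ with probability $1-O(n^{-K-1})$.
\end{lemma}

\begin{lemma}\label{lem:budget}
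\begin{enumerate}
\item The total of an admissible allocation can be changed by any $d=O(w)$ (a multiple of the step, in the grid game) by altering $O(|d|+1)$ coordinates, so that the expected score changes by at least $d/2-o(|d|)-O(1)$. This also holds conditionally on each regular $X$.
\item For every admissible $\mu$, every player has an admissible allocation $x$ with $\sigma(x)=\sigma(\mu)+o(1)$, with $s(x)\ge s(\mu)-o(1)$, and with $s_X(x)\ge s_X(\mu)-o(1)$ for all regular $X$.
\end{enumerate}
\end{lemma}

The \emph{trial level} $Z_i(x)$ is the level obtained when a new random permutation matches $x$ with new independent draws from the $X_j$, $j\ne i$. Given $X$, it is independent of the equilibrium play. Put $D=\log^2n$.

\begin{lemma}\label{lem:couple}
The following hold conditionally on any $X$.
\begin{enumerate}
\item One can construct a play of the tournament in which Player $i$ uses $x$ and has level $Z_i(x)$, the others use their allocations $X_j$, and, outside a negligible event, each of their scores is within $D$ of its value in the equilibrium play.
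\item If a set $J$ of players satisfies $\sum_{j\in J}\Pr(Z_j\ge t\mid X)\ge n^c$, then $\max_{j\in J}Z_j\ge t-o(1)$ outside a negligible event.
\end{enumerate}
\end{lemma}

Let $U_i(x)$ be the expected title share of Player $i$ when using $x$. By Lemma~\ref{lem:couple}(a), up to negligible errors,
\begin{equation}\label{eq:sandwich}
\Pr\bigl(Z_i(x)>M_i+D/w\bigr)\le U_i(x)\le\Pr\bigl(Z_i(x)\ge M_i-D/w\bigr),
\end{equation}
and the same is true conditionally on $X$. The expected scores of admissible allocations differ by $O(w)$. Therefore, for a best response $x$ and any admissible allocation $x'$ of Player $i$,
\begin{equation}\label{eq:opt}
U_i(x')\le U_i(x)+O(w/L),\qquad U_i(x)=P_i+O(w/L).
\end{equation}
Here $n^{-K}\le w/L\le n^{-3/2+o(1)}$. For an admissible $\mu$ with $\sigma(\mu)\ge c$, define
\[
\Psi_i(\mu)=n^{-(M_i-s_X(\mu)-a_i/2)_+^2/\sigma^2(\mu)} .
\]
Let $x'$ be the allocation that Lemma~\ref{lem:budget}(b) provides for $\mu$. Combining \eqref{eq:sandwich} and \eqref{eq:opt} with Lemmas~\ref{lem:score}(c) and~\ref{lem:regular}(a), we obtain the equilibrium condition that we use most often:
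\begin{equation}\label{eq:dev}
\E\bigl[\Psi_i(\mu);\,X\text{ regular}\bigr]\le n^{o(1)}\,(P_i+w/L).
\end{equation}

\section{Ordinary players: the price of risk}

Let $q$ be the sum of $P_i$ over the ordinary players. This section shows that these players have comparable chances, and that their competition determines the price of risk unless $q$ is polynomially small.

\begin{lemma}\label{lem:equal}
Any two ordinary players satisfy $P_i\le n^{o(1)}(P_j+w/L)$. Consequently, every ordinary player has
\[
P_i\le n^{-1+o(1)}\qquad\text{and}\qquad P_i+w/L\ge n^{-1-o(1)}q .
\]
\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X_i$, and let $Z'=Z_i(X')$. We claim that, up to a negligible error,
\begin{equation}\label{eq:copy}
\Pr\bigl(Z'\ge M-o(1)\bigr)\ge P_i/2 .
\end{equation}
Take a second trial $Z''=Z_i(X_i)$, and use it in Lemma~\ref{lem:couple}(a) to build a copy of the equilibrium play. Let $M^\circ$ be the highest level of the other players in the original play, with their matches against $i$ omitted. Outside a negligible event, the top level of the copy is at most $\max(Z'',M^\circ)+o(1)$, and Player $i$ shares its title only if $Z''\ge M^\circ-o(1)$. Given $M^\circ$ and the allocations of the others, $Z'$ and $Z''$ are independent and identically distributed. Symmetry now gives \eqref{eq:copy}.

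Fix a small $h>0$, and let Player $j$ imitate Player $i$ with $\mu=(1-h)X'+hF$. Condition on $X'$, on $M$ and on a regular $X$, and put
\[
e=\frac{(M-s_X(X'))_+}{\sqrt{\sigma^2(X')+h}} .
\]
By Lemma~\ref{lem:score}(b), the event in \eqref{eq:copy} has conditional probability at most $n^{-\min(e^2,K+2)+o(1)}$. By \eqref{eq:F} and \eqref{eq:mix}, $\sigma^2(\mu)\ge(1-h)(\sigma^2(X')+h)$ for large $n$. Also $s_X(\mu)\ge s_X(X')-Ch$ and $M_j\le M$. Hence
\[
\Psi_j(\mu)\ge n^{-(e+C\sqrt h)^2/(1-h)},
\]
with $C$ independent of $h$. When $e^2\le K+2$, this is $n^{-e^2-O(\sqrt h)}$. Averaging and using \eqref{eq:dev}, we get $P_i\le n^{O(\sqrt h)}(P_j+w/L)$. Since $h$ is arbitrary, the first claim follows. The others follow by averaging over $j$ and over $i$, respectively.
\end{proof}

\begin{lemma}\label{lem:price}
Suppose that $q\ge n^{-o(1)}$, and fix $\eta>0$.
\begin{enumerate}
\item Every admissible $\mu$ satisfies $s(\mu)\le\frac12(1-v(\mu))+o(1)$.
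\item There is an admissible $\rho$ with $s(\rho)\ge\frac12-\eta$ for large $n$.
\item Every best response $x$ of any Player $i$ satisfies $\Pr(Z_i(x)\ge t)\le n^{1+a_i-2t+o(1)}$ for all $t$.
\item $\Pr(M_i\le1-\eta)=O(n^{-K-1})$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:equal} and \eqref{eq:opt}, every best response of an ordinary player wins with probability $n^{-1+o(1)}$. We may take $\eta$ small. Let $\mathcal T$ be the event that $X$ is regular and $\|G\|_\infty\le\eta$. Its complement has probability at most $n^{-c}$.

Apply \eqref{eq:dev} to an ordinary player and $\mu=F$. On $\mathcal T\cap\{M\le1-3\eta\}$ we have $\Psi_i(F)\ge n^{-(1-2\eta)^2-o(1)}$. Therefore $\Pr(M\le1-3\eta)\le n^{-c}$.

Let $A$ be the set of best responses with $s+\sigma\le1-6\eta$. On $\mathcal T$, an ordinary player with an allocation in $A$ reaches level $1-3\eta$ with conditional probability at most $n^{-1-c}$. So all such players together win with probability at most $n^{-c}$. This probability is also at least $n^{-1-o(1)}(n\pi(A)-n^{o(1)})$, and thus $\pi(A)\to0$.

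Since $\eta$ is arbitrary, $s+\sigma\ge1-o(1)$ in $\pi$-probability. Both functions are bounded, and \eqref{eq:F} gives $\int s\,d\pi=o(1)$ and $\int\sigma^2d\pi\le1+o(1)$. It follows that $\int\sigma\,d\pi\ge1-o(1)$, and then that
\begin{equation}\label{eq:typical}
\sigma\to1\quad\text{and}\quad s\to0\qquad\text{in $\pi$-probability.}
\end{equation}

(a) By \eqref{eq:typical}, the ordinary players whose allocations have $s\le\eta$ and $\sigma\le1+\eta$ win with total probability $n^{-o(1)}$. The probability that one of them exceeds level $1+4\eta$ is at most $n^{-c}$. Hence $\mathcal T\cap\{M\le1+4\eta\}$ has probability $n^{-o(1)}$. Restricting \eqref{eq:dev} to this event and letting $\eta\to0$, we find that
\[
s(\mu)+\sigma(\mu)\le1+o(1)
\]
whenever $\mu$ is admissible and $\sigma(\mu)\ge c$. For an arbitrary admissible $\mu$, apply this to $(1-h)F+h\mu$. This mixture has surplus $hs(\mu)+o(1)$ and $\sigma=1+\frac h2(v(\mu)-1)+O(h^2)+o(1)$. Let $n\to\infty$ and then $h\to0$.

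(b) Fix a small $h$. Let $\rho$ be the mixture with mean $1$ of $F$ conditioned on $[0,h]$ and $F$ conditioned on $[2-h,2]$. By Lemma~\ref{lem:uniform}, $F=\frac h2\rho+(1-\frac h2)\rho'$ for a distribution $\rho'$ with mean $1+o(\eps)$. The surpluses of $\rho$ and $\rho'$ are bounded above, and their weighted average is $o(1)$, so both distributions are admissible. Inequality (a) holds for both, and for $F$ it is an equality up to $o(1)$. It is therefore such an equality for $\rho$. Finally, $v(\rho)\le3h$.

(c) Apply Lemma~\ref{lem:score} unconditionally. We have $\tau^2\le v(x)+o(1)$, so Markov's inequality gives, for fixed $\theta\ge0$,
\begin{equation}\label{eq:chernoff}
\Pr(Z_i(x)\ge t)\le n^{-\theta(t-s(x)-a_i/2)+\theta^2v(x)/4+o(1)} .
\end{equation}
Take $\theta=2$ and use (a).

(d) For regular $X$, the numbers $s_X(X_j)$ are bounded, and their average is $s_X(F_X)=o(1)$. So at least $cn$ of them exceed $-\eta/4$. By \eqref{eq:typical} and Hoeffding's inequality, outside a negligible event at least half of the corresponding players have $\sigma(X_j)\ge1-\eta/4$. Each of those reaches level $1-3\eta/4$ with conditional probability at least $n^{-1+c}$. Now apply Lemma~\ref{lem:couple}(b), omitting Player $i$.
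\end{proof}

\section{Rich players: a sharp threshold}

This section determines when the rich players take over the title race. Lemma~\ref{lem:price} suggests the answer. The winning level is $1$, and a rich player can secure $a/2$ from the budget and $1/2$ from avoiding risk. That lemma, however, assumes that the ordinary players are still in the race. Most of the work is to prove that they are whenever $a<1$.

\begin{theorem}\label{thm:threshold}
Under the assumptions of Section 2, in every sequence of Nash equilibria the total winning probability of the rich players tends to $1$ if $a>1$, and to $0$ if $a<1$.
\end{theorem}

\begin{proof}[Proof for $a>1$]
Suppose that $q\ge c$ along a subsequence, so that Lemma~\ref{lem:price} applies. Put $\eta=(a-1)/12$, and let $i$ be the richest player. By Lemma~\ref{lem:price}(c), with probability $1-o(1)$ no ordinary player exceeds level $1+\eta$. Let $\mathcal E$ be the event that an ordinary player has the top score and $M\le1+\eta$. Then $\Pr(\mathcal E\mid X_i=x)\ge c$ for some best response $x$. By Lemma~\ref{lem:score}(c), the expected level of $x$ is at most $1+2\eta$.

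By Lemmas~\ref{lem:price}(b) and~\ref{lem:budget}(b), Player $i$ has an allocation with expected level at least $\frac12-\eta+\frac a2-o(1)=1+5\eta-o(1)$. Switching from $x$ to this allocation raises the expected score. With probability $1-o(1)$, it raises the level from below $1+3\eta$ to above $1+4\eta$. In that case the title share does not fall, and on $\mathcal E$ it rises from at most $\frac12$ to $1$. This contradicts the optimality of $x$.
\end{proof}

\begin{proof}[Proof for $a<1$]
It suffices to prove that $q\ge n^{-o(1)}$. Indeed, parts (c) and (d) of Lemma~\ref{lem:price} then bound the total winning probability of the rich by $n^{a-1+o(1)}$. Suppose instead that $q\le n^{-c}$ along a subsequence.

Fix $\eta>0$, small in terms of $1-a$, and take the cells of Lemma~\ref{lem:regular}. Define
\[
\ell_X=\tfrac12\max_ia_i+\sup_ys_X(y),
\]
where $y$ ranges over the best responses of all players. Define $\ell$ in the same way with $s$ in place of $s_X$. Given a regular $X$, no player's expected level exceeds $\ell_X+o(1)$. By Lemma~\ref{lem:score}(c), all rich players stay below $\ell_X+\eta$ with conditional probability $1-o(1)$. Likewise, they all stay below $\ell+\eta$ with unconditional probability $1-o(1)$.

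\medskip\noindent\emph{Step 1: many ordinary players take high risks and play for the title.}
By \eqref{eq:F}, there is a cell $A$ on which $v\ge1-2\eta$ and which is used by at least $cn$ ordinary players in expectation. By Lemma~\ref{lem:half}, $\sigma\ge0.7$ on $A$.

Let $x\in A$ be a best response of an ordinary Player $i$. With probability $1-o(1)$, a rich player has the top score, $M\le\ell+\eta$, and $\|G\|_\infty\le\eta$. Since $P_i\le n^{-1+o(1)}$, condition \eqref{eq:dev} with $\mu=x$ gives
\[
\ell+2\eta-s(x)\ge\sigma(x)-o(1).
\]
As $a/2<0.5$, some best response $y$ has $s(y)\ge s(x)+0.15$. By Lemma~\ref{lem:budget}(b), Player $i$ could gain $w/10$ expected points, and would lose at most $L\,U_i(x)$ by doing so. Thus $U_i(x)\ge w/(10L)$. With \eqref{eq:opt} and Lemma~\ref{lem:equal}, this yields
\begin{equation}\label{eq:contend}
U_i(x)\ge c\,(P_i+w/L)\ge n^{-1-o(1)}q .
\end{equation}
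Summing over the users of $A$ also gives $q\ge cnw/L\ge n^{1-K}$.

\medskip\noindent\emph{Step 2: an ordinary winner is rarely far above $\ell_X$.}
We show that
\begin{equation}\label{eq:close}
\Pr(\text{some ordinary player reaches }\ell_X+13\eta)\le n^{-c}q .
\end{equation}
Let $\lambda(e)$ be the sum of $\Pr(Z_j\ge\ell_X+e\mid X)$ over the ordinary players. For regular $X$ and fixed $e\ge\eta$, Lemma~\ref{lem:score}(c) gives
\begin{equation}\label{eq:decay}
\lambda(e+\eta)\le n^{-\eta^2}\lambda(e)+n^{-K-1}.
\end{equation}
To see this, let $f\ge\eta-o(1)$ be the distance from a player's expected level to $\ell_X+e$. If $\tau$ is small or $f$ is large, the player's term on the left is at most $n^{-K-2}$. Otherwise the two exponents differ by $((f+\eta)^2-f^2)/\tau^2\ge2\eta^2-o(1)$.

Put $\gamma=\eta^2/4$, and let $\mathcal B$ be the set of regular $X$ with $\lambda(10\eta)\ge n^{3\gamma}$. For regular $X\notin\mathcal B$, \eqref{eq:decay} gives $\lambda(11\eta)=o(1)$. So $M<\ell_X+11\eta$ with conditional probability $1-o(1)$. By \eqref{eq:sandwich}, the conditional winning probability of the ordinary players is then at least $\lambda(12\eta)/2$, up to a negligible error. A second use of \eqref{eq:decay} shows that these profiles contribute at most $2n^{-\eta^2}q+O(n^{-K-1})$ to \eqref{eq:close}.

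It remains to bound $\Pr(\mathcal B)$. For each cell $I$, choose $x_I\in I$, and write the expected number of its ordinary users as $n^{\alpha_I}$. Define
\[
\Gamma=\max_{I:\ \alpha_I\ge2\gamma}\Bigl(s_X(x_I)+\sigma(x_I)\sqrt{\alpha_I-\gamma}\Bigr)-\ell_X .
\]
This is a function of $G$ alone, with Lipschitz constant $2$ in the supremum norm.

On $\mathcal B$, some cell $I$ contributes $n^{3\gamma-o(1)}$ or more to $\lambda(10\eta)$. By Lemma~\ref{lem:regular}(c), $\alpha_I\ge2\gamma$, and one of the users of $I$ reaches $\ell_X+10\eta$ with probability greater than $n^{-(\alpha_I-\gamma)}$. Lemmas~\ref{lem:score}(c) and~\ref{lem:regular}(b) then give $\Gamma\ge7\eta-o(1)$.

In the other direction, suppose that $X$ is regular and $\Gamma\ge5\eta$. The maximizing cell has at least $n^{\alpha_I}/3$ ordinary users. Each reaches $\ell_X+2\eta-o(1)$ with probability at least $n^{-(\alpha_I-\gamma)}$. By Lemma~\ref{lem:couple}(b), one of them finishes above all the rich players with probability $1-o(1)$. Hence $\Pr(\Gamma\ge5\eta)\le3q$.

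Divide the players into $k$ blocks of size at most $2n/k$, with $k\ge2$ as in Lemma~\ref{lem:regular}. Let $\Gamma_l$ be the value of $\Gamma$ when the contribution of block $l$ is removed from $G$. Then $|\Gamma-\Gamma_l|\le\eta/2$ for all $l$, with probability $1-O(n^{-K-1})$. So the events $\mathcal B_l=\{\Gamma_l\ge6\eta\}$ have probability at most $4q$, and their intersection contains $\mathcal B$ up to probability $O(n^{-K-1})$.

The blocks are independent, and $\mathcal B_l$ does not depend on block $l$. For such events the Loomis--Whitney inequality, in the form given by Finner (1992), states that $\Pr(\bigcap_l\mathcal B_l)\le\prod_l\Pr(\mathcal B_l)^{1/(k-1)}$. Therefore
\[
\Pr(\mathcal B)\le(4q)^{k/(k-1)}+O(n^{-K-1})\le n^{-c}q ,
\]
because $q$ is polynomially small. This proves \eqref{eq:close}.

\medskip\noindent\emph{Step 3: a profitable deviation.}
By \eqref{eq:contend}, the ordinary users of $A$ win with total probability at least $n^{-o(1)}q$. In view of \eqref{eq:close}, there are an ordinary Player $i$ and a best response $x\in A$ such that at least half of $U_i(x)$ comes from plays with $M\le\ell_X+13\eta$. Changing one allocation changes $\ell_X$ by $o(1)$. So Lemma~\ref{lem:couple}(a) gives
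\begin{equation}\label{eq:scenario}
U_i(x)\le3\Pr\bigl(Z_i(x)\ge M_i-D/w,\ M_i\le\ell_X+14\eta\bigr).
\end{equation}

Write $\sigma=\sigma(x)$ and $e=M_i-s_X(x)$. For regular $X$, the cell $A$ has at least $cn$ users other than $i$. Lemma~\ref{lem:score}(c) with $\alpha=1-\eta/2$ and Lemma~\ref{lem:couple}(b) show that $e\ge\sigma-4\eta$ outside a negligible event.

Choose one best response from each cell that contains any. When $X$ is regular and $M_i\le\ell_X+14\eta$, one of these boundedly many allocations $y$ has $s_X(y)\ge M_i-a/2-16\eta$. By \eqref{eq:scenario} and Lemma~\ref{lem:score}(c), there is consequently a fixed $y$ with
\begin{equation}\label{eq:H}
U_i(x)\le n^{o(1)}\,\E[\Psi_i(x);\mathcal H],
\end{equation}
where $\mathcal H$ is the event that $X$ is regular, $e\ge\sigma-4\eta$, and $s_X(y)\ge M_i-a/2-16\eta$. The errors $O(n^{-K-1})$ have been absorbed using \eqref{eq:contend}.

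Let $\mu=(1-h)x+hy$ for a small fixed $h$. On $\mathcal H$,
\[
M_i-s_X(\mu)\le(1-h)e+h(a/2+16\eta).
\]
Since $\|\hat y\|^2+\|\hat x-\hat y\|^2\ge\frac12\|\hat x\|^2$, identity \eqref{eq:mix} and Lemma~\ref{lem:half} give
\[
\sigma^2(\mu)\ge(1-h)\bigl(\sigma^2+\tfrac h2\|\hat x\|^2\bigr)-o(1).
\]
Thus, on $\mathcal H$, the ratio of the exponent of $\Psi_i(\mu)$ to that of $\Psi_i(x)$ is at most
\[
1-h\left(1+\frac{\|\hat x\|^2}{2\sigma^2}-\frac{a+32\eta}{e}\right)+O(h^2)+o(1).
\]
Now $1+\|\hat x\|^2/(2\sigma^2)\ge\sqrt{1+\|\hat x\|^2/\sigma^2}=\sqrt{v(x)}/\sigma$. The expression in parentheses is therefore at least
\[
\frac{1-2\eta}{\sigma}-\frac{a+32\eta}{\sigma-4\eta}.
\]
This is bounded below by a positive constant, since $a<1$, $0.7\le\sigma\le1.3$, and $\eta$ is small. Also $e^2/\sigma^2$ is bounded away from zero on $\mathcal H$. Hence $\Psi_i(\mu)\ge n^{c}\Psi_i(x)$ on $\mathcal H$ when $h$ is small. By \eqref{eq:H} and \eqref{eq:dev}, $U_i(x)\le n^{-c+o(1)}(P_i+w/L)$, which contradicts \eqref{eq:contend}.
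\end{proof}

\begin{example}
Suppose that there is one rich player, and that all the others have budget $1$ and use the uniformly spread allocation $x_k=2k/n$, $k=1,\dots,m$, instead of equilibrium strategies. By Lemmas~\ref{lem:score} and~\ref{lem:couple}(b), their top level tends to $1$. The largest expected level available to the rich player is $a/2+o(1)$. So the threshold against these opponents is $a=2$, twice its equilibrium value.
\end{example}

\section{Winning probabilities: the Tullock law}

This section treats the case $a<1$, in which Theorem~\ref{thm:threshold} allows us to use Lemma~\ref{lem:price}. We first find the order of magnitude of each winning probability and describe how the players behave. We then compute the odds between any two players.

\begin{theorem}\label{thm:play}
Under the assumptions of Section 2, let $a<1$. In every sequence of Nash equilibria, $M\to1$ in probability, and
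\[
P_i=n^{a_i-1+o(1)}\qquad\text{for every player } i.
\]
Every best response $x$ of Player $i$ has expected score $m/2+(a_i+o(1))w$ and risk
\[
v(x)=\frac{3}{2m}\sum_kx_k(2-x_k)_+=1-a_i+o(1).
\]
The largest expected score available to Player $i$ is $m/2+(\frac12(1+a_i)+o(1))w$.
\end{theorem}

\begin{proof}
Parts (c) and (d) of Lemma~\ref{lem:price} give $M\to1$ in probability and $P_i\le n^{a_i-1+o(1)}$. For ordinary players, the lower bound on $P_i$ follows from Lemma~\ref{lem:equal}. For a rich player, take $\rho$ from Lemma~\ref{lem:price}(b) and put $\mu=(1-a_i)F+a_i\rho$. Then $s(\mu)+a_i/2\ge a_i-\eta-o(1)$ and $\sigma^2(\mu)\ge1-a_i-o(1)$. With probability $1-o(1)$ we have $M\le1+\eta$ and $\|G\|_\infty\le\eta$. So \eqref{eq:dev} gives
\[
P_i+w/L\ge n^{-(1-a_i+3\eta)^2/(1-a_i)-o(1)} ,
\]
and we let $\eta\to0$.

By \eqref{eq:opt}, every best response also has $U_i(x)=n^{a_i-1+o(1)}$. Pass to a subsequence along which $a_i$, $v(x)$ and the expected level of $x$ converge to $b$, $v$ and $z$. By \eqref{eq:chernoff} and Lemma~\ref{lem:price}(d),
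\[
b-1\le-\theta(1-z)+\theta^2v/4\qquad\text{for all }\theta\ge0 .
\]
Lemma~\ref{lem:price}(a) says that $2z+v\le1+b$, which is the reverse inequality at $\theta=2$. Hence $2z+v=1+b$, and $\theta=2$ minimizes the right-hand side, so that $v=1-z$. These equations give $z=b$ and $v=1-b$. The last claim follows from parts (a) and (b) of Lemma~\ref{lem:price} and from Lemma~\ref{lem:budget}(b).
\end{proof}

\begin{remark}
Player $i$ gives up $(\frac12(1-a_i)+o(1))w$ expected points for the sake of the title. Nathaniel and Hassin (2026) suggest that strong players would aim at the title and weak players at points. For the prizes and budgets of Theorem~\ref{thm:play}, it is the richer players who come closer to maximizing their points.
\end{remark}

\begin{theorem}\label{thm:tullock}
Under the assumptions of Section 2, let $a<1$. Uniformly over Nash equilibria and pairs of players,
\[
\log\frac{P_j}{P_i}=(1+o(1))\,r\log\frac{\beta_j}{\beta_i}+o(1),\qquad r=\sqrt{3n\log n}.
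\]
In particular, if $\max_i|\beta_i-1|=O(1/r)$, then for every player
\[
P_i=(1+o(1))\frac{\beta_i^{\,r}}{\sum_j\beta_j^{\,r}} .
\]
\end{theorem}

\begin{proof}
The second statement follows from the first, since $\sum_jP_j=1$. If $|a_j-a_i|$ is bounded away from zero, the first follows from Theorem~\ref{thm:play}. We may therefore assume that $d=m(\beta_j-\beta_i)$ is $o(w)$. By symmetry, it suffices to prove the lower bound on $P_j/P_i$. We compute the value of an extra point to Player $i$, and then let Player $j$ imitate Player $i$.

Let $X'$ be an independent copy of $X_i$, and let $S'$ be the score in the trial $Z_i(X')$. Let $\mathcal F$ record the equilibrium play, $X'$, and the permutation of this trial. Given $\mathcal F$, the score $S'$ is a sum of $m$ independent variables in $[0,1]$. Denote its conditional variance by $V^2$.

\medskip\noindent\emph{Step 1: $V^2\ge cn$ with probability $1-O(n^{-K-1})$.}
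By Theorem~\ref{thm:play}, the allocation of an ordinary Player $l$ has $\int(u-\frac12)^2dX_l=\frac1{12}+o(1)$. Since $\int u\,dX_l=\frac12+o(1)$ and $|u-\frac12|\le\frac12$, it puts mass at least $\frac17$ strictly on each side of $1$. For $Y\sim X_l$, we have $\Var\varphi(t,Y)\ge\Pr(Y<t)\Pr(Y>t)$. This is at least $\frac17\Pr(Y<t)$ if $t\le1$, and at least $\frac17\Pr(Y>t)$ if $t\ge1$. For regular $X$, the mean of $V^2$ over the permutation is therefore at least
\[
\frac n7\Bigl(\int\min(u,1-u)\,dX'-o(1)\Bigr)\ge\frac{n}{42}\bigl(v(X')-o(1)\bigr)\ge cn .
\]
A transposition changes $V^2$ by at most $1$, so inequality \eqref{eq:perm} of the appendix proves the claim. All expectations below are restricted to the event $V^2\ge cn$.

\medskip\noindent\emph{Step 2: the value of a point.}
Let $\bar\Phi$ be the standard normal tail, and define
\[
\zeta=\frac{\max_{l\ne i}S_l-\E[S'\mid\mathcal F]}{V},\qquad
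Q(t)=\bar\Phi(\zeta-t/V),\qquad
\vartheta=\frac{\zeta_+\,w}{V\log n}.
\]
We use Cram\'er's theorem for independent, uniformly bounded summands (Feller, 1943). It states that if the standard deviation $V$ of the sum tends to infinity, the probability of exceeding the mean by $zV$ is $(1+o(1))\bar\Phi(z)$, uniformly for $z\le o(V^{1/3})$. For $z>\log n$ both quantities are negligible. So, up to a negligible error,
\begin{equation}\label{eq:cramer}
\Pr\Bigl(S'+t\ge\max_{l\ne i}S_l\Bigm|\mathcal F\Bigr)=(1+o(1))\,Q(t).
\end{equation}
By \eqref{eq:sandwich}, $P_i\le(1+o(1))\E Q(D)$. We may discard the event $\zeta>\log n$, and then $Q(D)=(1+o(1))Q(0)$.

Fix $h$ with $|h|\le\frac12$. By \eqref{eq:cramer} and parts (c) and (d) of Lemma~\ref{lem:price}, $\E Q(hw)\le n^{a_i-1+2h+o(1)}$. On the other hand, the estimate $\log\bar\Phi(z)=-z_+^2/2+O(\log(2+z_+))$ gives $Q(hw)\ge Q(0)\,n^{h\vartheta-Ch^2-o(1)}$. Hence
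\[
\E\bigl[Q(0)\,n^{h(\vartheta-2)}\bigr]\le n^{a_i-1+Ch^2+o(1)} ,
\]
where $C\ge1$ does not depend on $h$. Fix $\eta\in(0,1)$ and take $h=\pm\eta/(2C)$. We see that the event $|\vartheta-2|>\eta$ contributes at most $n^{a_i-1-c}=o(P_i)$ to $\E Q(0)$.

When $|\vartheta-2|\le\eta$, the quantity $\zeta$ has order $\sqrt{\log n}$, so $Q(0)\le n^{-c}$. Moreover, $\Pr(Z_i\ge M_i)\le n^{a_i-1+o(1)}$ by Lemma~\ref{lem:price}. We may thus discard the event $Z_i\ge M_i$ as well. This leaves
\begin{equation}\label{eq:main}
P_i\le(1+o(1))\,\E[Q(0);\mathcal H],\qquad \mathcal H=\{|\vartheta-2|\le\eta,\ Z_i<M_i\}.
\end{equation}
The hazard rate of the normal distribution at $z$ is asymptotic to $z$. Consequently, on $\mathcal H$ and for $t=o(w)$,
\begin{equation}\label{eq:hazard}
\log\frac{Q(t)}{Q(0)}=(1+o(1))\frac{\zeta t}{V}=(1+o(1))\,3\eps\vartheta t .
\end{equation}

\medskip\noindent\emph{Step 3: imitation.}
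Let Player $j$ draw $X'$ and change its total by $d$, as in Lemma~\ref{lem:budget}(a). In the trial for Player $j$, use the permutation and the draws that define $S'$, except that the draw from $X_j$ is replaced by a draw from $X_i$. This replacement changes the score by at most $1$.

Reveal the opponents and the draws met by the altered coordinates, one at a time. The change in the score gives a martingale with $O(w)$ bounded increments. By Azuma's inequality, outside a negligible event the trial score of Player $j$ exceeds $S'+t+D$, for a number
\[
t=d/2-o(|d|)-n^{1/3}.
\]
On $\mathcal H$ we have $M_j\le M=M_i$. So \eqref{eq:sandwich}, \eqref{eq:opt} and \eqref{eq:cramer} give
\[
P_j+O(w/L)\ge(1-o(1))\,\E[Q(t);\mathcal H].
\]
Here $w/L=o(P_j)$ and $\eps n^{1/3}\to0$. By \eqref{eq:main} and \eqref{eq:hazard},
\[
\log\frac{P_j}{P_i}\ge3\eps d-3\eta\eps|d|-o(1).
\]
Finally, $3\eps d=(1+o(1))\,r\log(\beta_j/\beta_i)$, and $\eta$ is arbitrary.
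\end{proof}

\begin{remark}
With equal budgets, Theorem~\ref{thm:tullock} gives $P_i=(1+o(1))/n$ for every player, even in an asymmetric equilibrium.
\end{remark}

\section{Conclusion}

We derived the relation between budgets and titles in a large round-robin tournament from the allocation decisions of the players. Table~\ref{tab:results} collects the results. They apply to every Nash equilibrium, under the assumptions on the prize and the budgets in Section 2.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & $a<1$ & $a>1$ \\ \hline
Probability that a rich player wins & tends to $0$ & tends to $1$ \\ \hline
Winning probability of Player $i$ & $n^{a_i-1+o(1)}$ & --- \\ \hline
Log-odds of $i$ against $j$ & $r\log(\beta_i/\beta_j)$ & --- \\ \hline
Expected score of $i$ above $m/2$ & $a_iw$ & --- \\ \hline
Risk $v$ of a best response of $i$ & $1-a_i$ & --- \\ \hline
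\end{tabular}
\caption{Equilibrium outcomes, to leading order.}
\label{tab:results}
\end{table}

The choice of risk explains why one exponent serves for the whole range $0\le a_i<1$. A player with expected level $a_i$ and individual risk $\sigma^2$ reaches level $1$ with probability about $n^{-(1-a_i)^2/\sigma^2}$. If risk were fixed, the exponent would be quadratic in the budget. A player who lowers the risk to $1-a_i$ makes it linear, as the Tullock rule requires.

Several questions are left open. We have not proved that the continuous game has an equilibrium. The upper bound on $L$ is used in Lemma~\ref{lem:uniform}, so the pure winner-takes-all game, with no reward for points, is not covered. Neither is the critical case $a=1$. Finally, when a positive fraction of the players have advantages of order $\eps$, they affect the price of risk themselves, and we do not know whether all equilibria share one exponent.

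\appendix

\section{Proof of Lemma~\ref{lem:score}}

We use the following inequality (Maurey, 1979). If a function $f$ of a uniform permutation of $m$ elements changes by at most $b$ under any transposition, then
\begin{equation}\label{eq:perm}
\Pr(|f-\E f|\ge t)\le2\exp\bigl(-ct^2/(mb^2)\bigr).
\end{equation}

(a) Put $p_{kj}=p(x_k,y_j)$, and let a dot denote an average over an index. Condition on the permutation. The mean of the conditional variance is $\frac1m\sum_{k,j}(\E\varphi(x_k,Y_j)^2-p_{kj}^2)$, where $Y_j\sim y_j$. The variance of the conditional mean is $\frac1{m-1}\sum_{k,j}(p_{kj}-p_{k\cdot}-p_{\cdot j}+p_{\cdot\cdot})^2$ (Hoeffding, 1951). Adding the two gives the formula.

(b) Reveal the matches one at a time. Before match $j$, let $R_j$ be the set of indices of the unused coordinates. The $j$th increment of the Doob martingale of $S$ is the centered version of
\[
\varphi(x_k,Y_j)-\frac1{m-j}\sum_{l>j}p_{kl},
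\]
where $k$ is uniform on $R_j$ and the second term is absent for $j=m$. This variable lies in $[-1,1]$. Its conditional variance depends only on $R_j$, and it changes by $O(1/|R_j|)$ when one element of $R_j$ is replaced.

Let $\Lambda\le m$ be the sum of the conditional variances, so that $\E\Lambda=\Var S$. A transposition changes $\Lambda$ by $O(\log n)$. By \eqref{eq:perm}, $|\Lambda-\Var S|\le n^{2/3}$ outside a negligible event.

Put $h=\theta\log n/w=O(\eps)$. Expanding the conditional moment generating function of each increment gives
\[
\E\exp\bigl(h(S-\E S)-h^2\Lambda/2\bigr)=\exp(O(m|h|^3))=1+o(1).
\]
The same estimate with $2h$ shows that $\E\exp(2h(S-\E S))\le n^{O(1)}$. By the Cauchy--Schwarz inequality, the negligible event can therefore be ignored. Since $h^2n^{2/3}\to0$, we obtain
\[
\E\exp(h(S-\E S))=(1+o(1))\exp(h^2\Var S/2)=(1+o(1))\,n^{\theta^2\tau^2/4}.
\]

(c) The upper bounds follow from (b) and Markov's inequality. For the lower bounds, pass to a subsequence along which $\tau$ and the other parameters converge. If $\tau\to0$, use Chebyshev's inequality. Otherwise the limit of $\theta^2\tau^2/4$ is a nondegenerate quadratic. The G\"artner--Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) then gives a large deviation principle for $Z-\E Z$, with speed $\log n$ and rate function $e^2/\lim\tau^2$. The lower bounds follow. \hfill$\square$

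\section{Proof of Lemma~\ref{lem:regular}}

The functions $p(t,X_j)$ are nondecreasing in $t$. We can choose $O(n)$ points, allowing one-sided limits, so that every $t$ lies between two of them at which $p(\cdot,F)$ differs by at most $1/n$. Up to an error of $O(1/w)$, it suffices to bound $G$ and its parts at these points.

By Hoeffding's inequality, $\Pr(|G(t)|>b)\le2n^{-2b^2/3}$. For a set of at most $2n/k$ players, the bound is $2n^{-kb^2/3}$. A union bound proves that $\|G\|_\infty\le C$ with the required probability, and it also proves the claim about sets of players.

Divide $[0,\infty)$ into $O(1/h)$ intervals, on each of which $u$ varies by at most $h$. For $t<t'$ in one interval, the independent variables $p(t',X_j)-p(t,X_j)$ lie in $[0,1]$ and have total mean at most $n(h+o(1))$. Bernstein's inequality gives
\[
\Pr(|G(t')-G(t)|>b)\le2n^{-b^2/(7h)}
\]
for fixed $b,h$ and large $n$. So for small $h$, with probability $1-O(n^{-K-1})$, the function $G$ varies by at most $\eta/4$ on every interval. Applying Hoeffding's inequality at one point of each interval now gives $\Pr(\|G\|_\infty>\eta)\le n^{-c}$.

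Form the cells by rounding $s(\mu)$, and the mass that $\mu$ gives each interval, to multiples of $h^2$. On a cell, $v$ varies by $O(h)$, and $s_X$ varies by at most $\eta/2+O(h)$. For $\mu,\mu'$ in one cell and $t$ in an interval $B$, we have $|p(\mu,t)-p(\mu',t)|\le\mu(B)+\mu'(B)+O(h)$. Since $F$ gives $B$ mass at most $h+o(1)$,
\[
\|\hat\mu-\hat\mu'\|^2\le6\int|p(\mu,t)-p(\mu',t)|\,dF(t)=O(h).
\]
This proves (b) for small $h$. Part (c) follows from Bernstein's inequality.

When $\|G\|_\infty\le C$, the distribution function of $F_X$ converges uniformly to $u$. So the last estimate also holds with $\pi$ replaced by the empirical law of the $X_j$. Apply Hoeffding's inequality to one representative of each cell. Outside an event of exponentially small probability,
\[
\sup_\mu\Bigl|\frac6n\sum_j\bigl(p(\mu,X_j)-\tfrac12\bigr)^2-\|\hat\mu\|^2\Bigr|=O(\sqrt h).
\]
Using auxiliary partitions with $h\to0$ slowly, we may replace the right-hand side by $o(1)$, outside a negligible event. Part (a) now follows from Lemma~\ref{lem:score}(a), because $p(x,F_X)=\frac12+o(1)$. \hfill$\square$

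\section{Proof of Lemma~\ref{lem:budget}}

(a) An admissible allocation has mean $1+o(1)$ and $\int u\,dx=\frac12+o(1)$. So at least $m/4$ of its coordinates are at most $\frac32$, and at least $m/4$ are at least $\frac12$. If $d>0$, raise coordinates of the first kind by $\frac12$ each. If $d<0$, lower coordinates of the second kind by $\frac12$ each. In the grid game, round $\frac12$ down to the grid. One last, smaller change makes the total exact.

The functions $p(\cdot,F)$ and, for regular $X$, $p(\cdot,F_X)$ are uniformly within $o(1)$ of $u$. So each full increase gains $\frac14-o(1)$ expected points, and each full decrease loses at most $\frac14+o(1)$.

(b) Take as coordinates $0$ and the quantiles of $\mu$ of orders $1/m,\dots,(m-1)/m$. This moves the distribution function by at most $1/m$ and does not raise the mean. Hence $v$ and every $p(\cdot,y)$ change by $O(1/m)$, and the surpluses fall by at most $o(1)$. The mean is still $1+O(\eps)$, by the inequality $p(x,F)\le A+B\bar x$ in the proof of Lemma~\ref{lem:uniform}.

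Now use (a) to bring the total to the player's budget. This alters $o(m)$ coordinates and lowers the surpluses by at most $o(1)$. The result is admissible by Lemma~\ref{lem:uniform}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:couple}}

(a) The new draw from $X_j$ is a uniformly chosen coordinate of $X_j$. In the arrangement of Player $j$, exchange this coordinate with the one that faces Player $i$. The new arrangements are independent and uniform, and Player $i$, using the permutation of the trial, obtains $Z_i(x)$.

The opponents who originally faced the chosen coordinates are uniform and independent over $j$. The score of a Player $l\ne i$ changes by at most $2$ plus the number of $j$ for which this opponent is $l$. That number is dominated by a binomial variable with mean $1$, so it exceeds $D-2$ with negligible probability.

(b) Choose $J'\subseteq J$ with $|J'|\le n/\log^2n$ on which the sum of the probabilities is at least $n^{c/2}$. For $j\in J'$, define $\tilde S_j$ by replacing the coordinates that other members of $J'$ use against $j$ by new independent draws from their allocations. Then $\tilde S_j$ has the same law as $S_j$. Given the arrangement of $j$, the difference $S_j-\tilde S_j$ is a sum of fewer than $|J'|$ independent centered variables in $[-1,1]$. Outside a negligible event, its absolute value is at most $\sqrt n=o(w)$.

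Given the arrangements of the players outside $J'$, the corresponding levels $\tilde Z_j$ are independent. The conditional probability that $\tilde Z_j<t$ is a nondecreasing function of the coordinates that those players use against $j$, and different $j$ involve disjoint sets of coordinates.

The entries of independent, uniformly permuted vectors are negatively associated. For such variables, the expectation of a product of nonnegative nondecreasing functions of disjoint sets of entries is at most the product of the expectations (Joag-Dev and Proschan, 1983). We obtain an analogue of the inequality of Huber (1963):
\[
\Pr\Bigl(\max_{j\in J'}\tilde Z_j<t\Bigm|X\Bigr)\le\prod_{j\in J'}\Pr(Z_j<t\mid X)\le\exp(-n^{c/2}).
\]
This is negligible, as required. \hfill$\square$

\section*{References}

{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
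\item Baye, M.~R. and Hoppe, H.~C. (2003). The strategic equivalence of rent-seeking, innovation, and patent-race games. \emph{Games and Economic Behavior} 44, 217--226.
\item Bell, R.~M. and Cover, T.~M. (1980). Competitive optimality of logarithmic investment. \emph{Mathematics of Operations Research} 5, 161--166.
\item Chetrite, R., Diel, R. and Lerasle, M. (2017). The number of potential winners in Bradley--Terry model in random environment. \emph{Annals of Applied Probability} 27, 1372--1394.
\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\item Fan, S., Kuang, Z. and Lu, J. (2026). Generalized multidimensional contests with asymmetric players: equilibrium and optimal prize design. arXiv:2602.21564.
\item Feller, W. (1943). Generalization of a probability limit theorem of Cram\'er. \emph{Transactions of the American Mathematical Society} 54, 361--372.
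\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability} 20, 1893--1901.
\item Fu, Q. and Lu, J. (2012). Micro foundations of multi-prize lottery contests: a perspective of noisy performance ranking. \emph{Social Choice and Welfare} 38, 497--517.
\item Gaba, A., Tsetlin, I. and Winkler, R.~L. (2004). Modifying variability and correlations in winner-take-all contests. \emph{Operations Research} 52, 384--395.
\item Gabaix, X., Laibson, D., Li, D., Li, H., Resnick, S. and de Vries, C.~G. (2016). The impact of competition on prices with numerous firms. \emph{Journal of Economic Theory} 165, 1--24.
\item Hart, S. (2008). Discrete Colonel Blotto and General Lotto games. \emph{International Journal of Game Theory} 36, 441--460.
\item Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Annals of Mathematical Statistics} 22, 558--566.
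\item Huber, P.~J. (1963). A remark on a paper of Trawinski and David entitled: Selection of the best treatment in a paired comparison experiment. \emph{Annals of Mathematical Statistics} 34, 92--94.
\item Hvide, H.~K. (2002). Tournament rewards and risk taking. \emph{Journal of Labor Economics} 20, 877--898.
\item Jia, H. (2008). A stochastic derivation of the ratio form of contest success functions. \emph{Public Choice} 135, 125--130.
\item Jia, H., Skaperdas, S. and Vaidya, S. (2013). Contest functions: theoretical foundations and issues in estimation. \emph{International Journal of Industrial Organization} 31, 211--222.
\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. \emph{Annals of Statistics} 11, 286--295.
\item Kuang, Z. and Lu, J. (2026). Equilibrium architecture in multi-battle contests with count-dependent prizes. arXiv:2609.02031.
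\item Malinovsky, Y. and Moon, J.~W. (2022). On negative dependence inequalities and maximal scores in round-robin tournaments. arXiv:2104.01450.
\item Maurey, B. (1979). Construction de suites sym\'etriques. \emph{Comptes Rendus de l'Acad\'emie des Sciences de Paris} 288, 679--681.
\item Nathaniel, A. and Hassin, R. (2026). A resource allocation tournament. arXiv:2610.31418.
\item Olszewski, W. and Siegel, R. (2016). Large contests. \emph{Econometrica} 84, 835--854.
\item Ryvkin, D. and Drugov, M. (2020). The shape of luck and competition in winner-take-all tournaments. \emph{Theoretical Economics} 15, 1587--1626.
\item Skaperdas, S. (1996). Contest success functions. \emph{Economic Theory} 7, 283--290.
\item Szymanski, S. (2003). The economic design of sporting contests. \emph{Journal of Economic Literature} 41, 1137--1187.
\item Tullock, G. (1980). Efficient rent seeking. In \emph{Toward a Theory of the Rent-Seeking Society}, 97--112. Texas A\&M University Press.
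\end{list}
}

\end{document}
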